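# One Graph for Every Alphabet Threshold in Non-Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed acyclic graph with 477 nodes is constructed with the following property. For every $m\ge2$, its edges and messages can be given multiplicities so that the resulting network is solvable exactly over the alphabets of size at least $m$. These networks have capacity one, linear capacity at most $48/49$ over every finite field, and no vector linear solution over any finite module. The networks of Connelly and Zeger with minimum alphabet size $m$ have $\Omega(m)$ nodes and require non-linear codes only for composite $m$. The multiplicities used here are very large, so the optimal size is also determined when they are counted or forbidden. For almost all $m$, minimum alphabet size $m$ takes $\Theta(\log m/\log\log m)$ edges, and it takes $\Theta(\sqrt{\log m})$ nodes if there are no parallel edges, one message per source, and one demand per receiver.

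## 1 Introduction

A *network* is a finite acyclic directed multigraph in which each *source* generates one or more messages and each *receiver* demands one or more of them. An *alphabet* $\mathcal A$ is a finite set with at least two elements. In a *$(k,n)$ code* over $\mathcal A$, each message is a word in $\mathcal A^k$, and each edge carries a word in $\mathcal A^n$ computed from what is available at its tail. The code is a *solution* if all receivers can compute their demands, whatever the messages are. Over a finite module, a code is *linear* if its edge and decoding functions are given by matrices over the ring of the module.

A network is *solvable* over $\mathcal A$ if it has a $(1,1)$ solution, and *vector linear solvable* if it has a linear $(k,k)$ solution for some $k$. Its *capacity* is the supremum of $k/n$ over all solutions. Its *linear capacity* over a field is the same supremum over linear solutions. The *minimum alphabet size* of a solvable network is the least $|\mathcal A|$ over which it is solvable.

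A network is *simple* if it has no parallel edges, one message per source, and one demand per receiver. The *underlying graph* of a network records its adjacencies, its sources, and the sources from which each receiver demands messages. It omits the numbers of parallel edges and of messages, which we call *multiplicities*.

### 1.1 Previous work

Dougherty, Freiling, and Zeger [7] found a solvable network with no vector linear solution. Other separations between linear and non-linear coding appear in [1, 3], and the rate gaps in [1] are much larger than ours.

Connelly and Zeger [5] built, for each $m\ge2$, a simple network $\mathcal N_4(m)$ of minimum alphabet size $m$. It has a linear solution exactly when $m$ is prime. Their Theorem 6.11 places its number of nodes between $\Omega(m)$ and $O(m^{\log m/\log\log m})$. They asked whether a network with no vector linear solution can be solvable over an alphabet of prime size. They also asked whether a network can be solvable exactly when $|\mathcal A|\ge m$. Thresholds of this kind for prime-power sizes or linear codes are given in [12, 14], on graphs that grow with $m$.

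Rasala Lehman and Lehman [13] showed that the minimum alphabet size can be doubly exponential in the size of the network, and Li [11] showed that it has no computable upper bound. Thus some values of $m$ have very small networks, although these results do not allow $m$ to be prescribed. This is why our lower bounds concern almost all $m$. In a different model, Wydaeghe [15] obtains every positive lower semicomputable capacity by varying the gains on one Gaussian relay graph.

We use several existing ideas. The block that forces an Abelian group comes from [4, 5]. An unsolvable network that becomes solvable with one extra symbol per edge was given in [8]. The representation of an endomorphism $\varphi$ by the signal $x-\varphi y$ follows Li [11], who builds on Herrmann [10]. Sums and products are von Staudt constructions; see [9] for polynomial equations in linear network coding. Our arithmetic in a large base is in the style of Brauer [2].

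### 1.2 Our contributions

Theorem 4.1 shows that the number of nodes need not grow with $m$. One underlying graph carries, for every $m$, a network that is solvable exactly when $|\mathcal A|\ge m$ and has no vector linear solution. In particular, both questions above have affirmative answers on a single graph. Corollary 4.8 restates the threshold property for one simple network whose messages have different lengths. Corollary 5.5 gives, for almost all $m$, the optimal order of the number of edges, and of the number of nodes of a simple network, needed for minimum alphabet size $m$.

The construction has two main ingredients. Lemma 3.6 gives a subnetwork that is solvable exactly when a given endomorphism is non-zero, however small its image is. Lemma 4.2 obtains multiplication by an arbitrary integer $t$ from three fixed equations, with $t$ entering only through multiplicities. Together they let a fixed graph demand a small group that is not annihilated by $t$.

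| Network | Main properties | Location |
|---|---|---|
| $\mathcal M_0(a,b)$ | Unsolvable if $a=b$. Always solvable, but never linearly, if $(a,b)=(7,8)$. | Section 2 |
| $\mathcal M_1(\Sigma)$ | Solvable iff a system $\Sigma$ of conditions on endomorphisms is satisfiable. | Section 3 |
| $\mathcal M_2(m)$ | 477 nodes. Solvable iff the alphabet size is at least $m$. | Section 4 |
| $\mathcal M_3(m)$ | Simple, minimum alphabet size $m$, $O(\log m/\log\log m)$ edges. | Section 5 |
| $\mathcal M_4(m)$ | Simple, minimum alphabet size $m$, $O(\sqrt{\log m}+\omega(m))$ nodes. | Section 5 |

Section 6 lists open questions. Lemmas are proved in the Appendix, and the other results where they are stated.

### 1.3 Preliminaries

Throughout, $q=|\mathcal A|$, logarithms have base 2, and $\omega(m)$ counts the distinct primes dividing $m$. Our networks are assembled from three kinds of pieces.

- A *bundle* of width $c$ is one source generating $c$ messages.
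- A *signal* of width $c$, *computed from* a list $\tau$ of earlier bundles and signals, consists of two nodes $u,v$ joined by $c$ parallel edges, where $u$ reads the members of $\tau$.
- A receiver $\tau\to x$ is one node that reads the members of $\tau$ and demands the bundle $x$.

A node *reads* a bundle or signal of width $c$ through $c$ parallel edges from its source or its node $v$. In a $(1,1)$ code we may assume that these edges copy their input, since the reader can do any processing itself. A signal is then a function of the bundles with values in $\mathcal A^c$. We write $s\sim s'$ if each of $s,s'$ is a function of the other. If all widths are 1, the network is simple.

For $r\ge2$, the block $B(r)$ on bundles $x_0,\dots,x_r$ has a signal $e$ computed from all the bundles, signals $e_i$ computed from all but $x_i$, and receivers $(e,e_i)\to x_i$ for $0\le i\le r$.

**Lemma 1.1** ([5, Lemma 2.2], after [4]). *Let all bundles and signals of $B(r)$ have width $d$. In any solution, the values of each bundle can be identified with one Abelian group $V$ of order $q^d$ so that*
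$$e\sim\sum_jx_j,\qquad e_i\sim\sum_{j\ne i}x_j .$$
*Conversely, these sums give a solution for every such $V$.*

**Lemma 1.2** (see [6]). *A network that is vector linear solvable over a finite module is vector linear solvable over some finite field.*

## 2 The network $\mathcal M_0(a,b)$

This network has seven bundles of width $a$ and nine signals of width $b$. It is the disjoint union of

- a block $B(2)$ with the extra receiver $(e_0,e_1,e_2)\to x_0$, and
- a block $B(3)$ with the extra receiver $(e_1,e_2,e_3)\to x_0$.

For $a=b=1$ these are the networks $\mathcal N_1(2)$ and $\mathcal N_2(2,1)$ of [5]. We use the following results from that paper.

- $\mathcal N_1(2)$ is solvable only over alphabets of odd size, and is solvable over $\mathbf Z_r$ for every odd $r\ge3$. Its linear capacity in characteristic 2 is $5/6$ (Lemmas 3.2, 3.3, 3.8 of [5]).
- $\mathcal N_2(2,1)$ is solvable only over alphabets of even size, and is solvable over every finite field of characteristic 2. Its linear capacity in odd characteristic is at most $6/7$ (Lemmas 4.5, 4.6, 4.7 of [5]).

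**Remark 2.1.** $\mathcal M_0(a,b)$ has 7 sources, 18 intermediate nodes, and 9 receivers, for a total of 34 nodes.

**Lemma 2.2.** *(a) $\mathcal M_0(d,d)$ is not solvable over any alphabet.*

*(b) If each bundle ranges over $Q\ge2$ values and each signal is allowed $2Q$ values, then all nine receivers can be satisfied.*

Let $\mathcal M_0'$ be the simple network obtained from $\mathcal M_0(7,8)$ by splitting each bundle, signal, and receiver into pieces of width one.

**Lemma 2.3.** *Both $\mathcal M_0(7,8)$ and $\mathcal M_0'$ are solvable over every alphabet. Both have linear capacity at most $48/49$ over every finite field, and neither is vector linear solvable over any finite module.*

## 3 The network $\mathcal M_1(\Sigma)$

**Definition 3.1.** A *system* $\Sigma$ of width $d$ has a finite list of *terms*. Each term is $0$, $1$, an unknown, or the sum or product of two earlier terms. The system also has finitely many conditions of the forms
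$$\varphi=\psi,\qquad |\varphi V|\le q^c,\qquad |\ker\varphi\cap\ker\psi|\le q^c,\qquad \varphi\ne0 .$$
Here $\varphi,\psi$ are terms, and each size condition has its own positive integer $c$. The system is *satisfiable at $q$* if the unknowns can be interpreted as endomorphisms of an Abelian group $V$ of order $q^d$ so that all conditions hold.

In this section widths equal $d$ unless stated otherwise, and $Q=q^d$. The network $\mathcal M_1(\Sigma)$ starts with *frame bundles* $x,y,z$, a block $B(2)$ on them, and one further bundle $w$. Apply Lemma 1.1 and negate the labels of $y$. The block then supplies signals equivalent to
$$x-y,\qquad y-z,\qquad x+z .$$
We often name a signal by a linear form equivalent to it. The network is completed by adding one part for each term and each condition, as described below.

### 3.1 Tests and meets

Let a signal $s$ and a list $\tau$ be functions of the frame bundles, and choose one frame bundle as the *pivot*. To *test $s$ against $\tau$*, add a signal $h$ computed from $(w,s)$ and the receivers
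$$(h,\tau)\to w,\qquad (h,\ w,\ \text{the other frame bundles})\to\text{pivot}.$$

**Lemma 3.2.** *The receivers of a test can be satisfied if and only if $s$ is a function of $\tau$ and, for all fixed values of the other frame bundles, a bijective function of the pivot.*

The *meet* $\tau\wedge\tau'$ is a signal computed from $\tau$ and tested against $\tau'$. We say that a list *has kernel $K$* if its fibres, as a function of the frame bundles, are the cosets of the subgroup $K$.

**Lemma 3.3.** *Let $\tau,\tau'$ have kernels $K,K'$. Suppose $K+K'=\ker\lambda$, where $\lambda$ is a linear form with endomorphism coefficients in which the pivot has coefficient $\pm1$. Then the receivers of $\tau\wedge\tau'$ can be satisfied, and whenever they are, $\tau\wedge\tau'\sim\lambda$.*

### 3.2 Solvability conditions of $\mathcal M_1(\Sigma)$

Each term $\varphi$ is given a signal $\langle\varphi\rangle$, which will be equivalent to $x-\varphi y$. We take $\langle0\rangle=x$ and $\langle1\rangle=x-y$. For an unknown $\varphi$, the signal $\langle\varphi\rangle$ is computed from $(x,y)$, and we add two meets with pivot $x$:
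$$(x+z,\ y)\wedge(\langle\varphi\rangle,\ z),\qquad (x,\ y-z)\wedge(\langle\varphi\rangle,\ z).$$
A product uses the meets (1)–(4) below, and a sum uses (1), (5), and (6). The pivot is $y$ in (2) and $x$ elsewhere.
$$
\begin{aligned}
(x,z)\wedge(x-\psi y,\ y-z)&\sim x-\psi z &&(1)\\
(y,z)\wedge(x-\psi z,\ x-y)&\sim y-\psi z &&(2)\\
(x,z)\wedge(x-\varphi y,\ y-\psi z)&\sim x-\varphi\psi z &&(3)\\
\langle\varphi\psi\rangle:=(x,y)\wedge(x-\varphi\psi z,\ y-z)&\sim x-\varphi\psi y &&(4)\\
(x-\varphi y,\ z)\wedge(x-\psi z,\ y)&\sim x-\varphi y-\psi z &&(5)\\
\langle\varphi+\psi\rangle:=(x,y)\wedge(x-\varphi y-\psi z,\ y-z)&\sim x-(\varphi+\psi)y &&(6)
\end{aligned}
$$

**Lemma 3.4.** *(a) The receivers of the part for an unknown can be satisfied if and only if its signal is equivalent to $x-\varphi y$ for some endomorphism $\varphi$ of $V$.*

*(b) If $\langle\varphi\rangle\sim x-\varphi y$ and $\langle\psi\rangle\sim x-\psi y$, then the receivers in (1)–(6) can be satisfied, and they force the stated equivalences.*

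The first three kinds of condition have the following parts.

- For $\varphi=\psi$, test $\langle\varphi\rangle$ against $\langle\psi\rangle$ with pivot $x$.
- For $|\varphi V|\le q^c$, add a signal $h$ of width $c$ computed from $y$, and the receiver $(\langle\varphi\rangle,h)\to x$.
- For $|\ker\varphi\cap\ker\psi|\le q^c$, add a signal $h$ of width $c$ computed from $y$, and the receiver $(x,\langle\varphi\rangle,\langle\psi\rangle,h)\to y$.

**Lemma 3.5.** *Let $\langle\varphi\rangle\sim x-\varphi y$ and $\langle\psi\rangle\sim x-\psi y$. The receivers of each of these parts can be satisfied if and only if its condition holds.*

For $\varphi\ne0$, add a new copy of the unsolvable network $\mathcal M_0(d,d)$. Give each of its nine signals $s$ a twin $s^+$, computed from $y$ and the bundles that $s$ reads. Each receiver that reads $s$ also reads $s^+$. For each twin, add the receiver
$$(s^+,\ x,\ \langle\varphi\rangle)\to y. \tag{7}$$
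This receiver knows $\varphi y$. So the twin has room for one spare bit when $\varphi\ne0$, and no spare room when $\varphi=0$.

**Lemma 3.6.** *Let $\langle\varphi\rangle\sim x-\varphi y$. The receivers of this part can be satisfied if and only if $\varphi\ne0$.*

**Theorem 3.7.** *$\mathcal M_1(\Sigma)$ is solvable over an alphabet of size $q$ if and only if $\Sigma$ is satisfiable at $q$. Its underlying graph does not depend on $d$ or on the integers $c$.*

*Proof.* Given a solution, Lemma 1.1 supplies $V$, and Lemma 3.4(a) interprets the unknowns. By Lemma 3.4(b) and induction, $\langle\varphi\rangle\sim x-\varphi y$ for every term. The conditions then hold by Lemmas 3.5 and 3.6.

Conversely, given $V$ and endomorphisms satisfying $\Sigma$, choose the signals of the parts in order, using the same lemmas. No later part changes the inputs of an earlier receiver, so the result is a solution. The integers $d$ and $c$ occur only as widths. ∎

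**Remark 3.8.** The initial bundles and block have 15 nodes. A test adds 4 nodes and a meet adds 6. Hence an unknown costs 14 nodes, a product 24, a sum 18, an equation 4, a size condition 3, and a condition $\varphi\ne0$ costs $34+27=61$.

## 4 The network $\mathcal M_2(m)$

Let $c$ be the least positive integer with $m^{c-1}\ge(m-1)^c$. It exists because $m/(m-1)>1$. Put
$$g=(m-1)^c,\qquad t=\operatorname{lcm}(1,2,\dots,g),\qquad d=\frac{g(t+1)(t+2)}2 .$$
The system $\Sigma_m$ has width $d$, unknowns $Y,Z,D,P$, and the terms $X=ZY$ and $H=XD$. Its conditions are
$$XY=YX,\qquad XZ=ZX,\qquad HX=XH+X, \tag{8}$$
$$|ZV|\le q^{gt(t+1)/2},\qquad |\ker X\cap\ker Z|\le q^g, \tag{9}$$
$$XP=0,\qquad ZP=0,\qquad |PV|\le q^c,\qquad HP\ne0. \tag{10}$$
The network $\mathcal M_2(m)$ is the disjoint union of $\mathcal M_1(\Sigma_m)$ and $\mathcal M_0(7,8)$.

**Theorem 4.1.** *All the networks $\mathcal M_2(m)$, $m\ge2$, have the same underlying graph, with 477 nodes. The network $\mathcal M_2(m)$*

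1. *is solvable over $\mathcal A$ if and only if $|\mathcal A|\ge m$;*
2. *is not vector linear solvable over any finite module;*
3. *has capacity 1, and linear capacity at most $48/49$ over every finite field.*

*Proof.* Combine Theorems 4.4, 4.6, and 4.7. ∎

### 4.1 Solvability conditions of $\mathcal M_2(m)$

In the intended solution, $V$ consists of the polynomials of degree at most $t$ in two variables $\xi,\eta$. The operator $H$ is $\xi\,\partial/\partial\xi$, which multiplies $\xi^t$ by $t$. The next lemma shows that every solution has the corresponding property. Write $L=\ker X\cap\ker Z$.

**Lemma 4.2.** *If $|V|=q^d$ and (8) and (9) hold, then $Hv=tv$ for all $v\in L$.*

**Lemma 4.3.** *For every $q\ge2$, conditions (8) and (9) can be satisfied on a group $V$ of order $q^d$ in which $L$ is a direct summand isomorphic to $\mathbf Z_{q^g}$.*

**Theorem 4.4.** *$\mathcal M_2(m)$ is solvable over an alphabet of size $q$ if and only if $q\ge m$.*

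*Proof.* By Lemma 2.3 and Theorem 3.7, it suffices to decide when $\Sigma_m$ is satisfiable.

Suppose it is satisfiable at $q$, and let $C=PV$. By (10), $C\subseteq L$ and $HC\ne0$. Lemma 4.2 gives $tC\ne0$, so $|C|$ does not divide $t$. Every positive integer up to $g$ divides $t$, and therefore
$$q^c\ge|C|>g=(m-1)^c .$$
Thus $q\ge m$.

Conversely, let $q\ge m$. Choose a prime $p$ dividing $q$, and let $p^j$ be its least power exceeding $g$. Then $p^j$ does not divide $t$. Since $p^g>g$, we have $j\le g$, so $p^j$ divides $q^g$. Moreover,
$$p^j\le pg\le q\,m^{c-1}\le q^c .$$
Take $V$ as in Lemma 4.3. Let $P$ be a projection onto $L$ followed by multiplication by $q^g/p^j$. Then $PV$ is a cyclic subgroup of $L$ of order $p^j$, and $HP=tP\ne0$ by Lemma 4.2. Hence (10) holds. ∎

**Example 4.5.** For $m=3$ we have $c=3$, $g=8$, $t=840$, and $d=2{,}832{,}488$. The network requires a group $C$ with $|C|\le q^3$ and $840\,C\ne0$. No such group exists for $q=2$. For $q=3,4,5$ the proof uses $\mathbf Z_9$, $\mathbf Z_{16}$, $\mathbf Z_{25}$, respectively.

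### 4.2 Linear solvability and capacity of $\mathcal M_2(m)$

**Theorem 4.6.** *$\mathcal M_2(m)$ has capacity 1, linear capacity at most $48/49$ over every finite field, and no vector linear solution over any finite module.*

*Proof.* The network is solvable, so its capacity is at least 1. Once $y$ and $z$ are fixed, the bundle $x$ must be recoverable from the signal $e$ of the initial block. Both have width $d$, so every $(k,n)$ solution has $k\le n$. The statements about linear codes follow from Lemma 2.3, applied to the component $\mathcal M_0(7,8)$. ∎

### 4.3 Size of $\mathcal M_2(m)$

**Theorem 4.7.** *The underlying graph of $\mathcal M_2(m)$ is independent of $m$ and has 477 nodes.*

*Proof.* In $\Sigma_m$, only the width and the exponents in the size conditions depend on $m$, so Theorem 3.7 gives the first claim. There are four unknowns and eleven products:
$$ZY,\ XD,\ XY,\ YX,\ XZ,\ ZX,\ HX,\ XH,\ XP,\ ZP,\ HP.$$
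There are also one sum, five equations, three size conditions, and one condition $\varphi\ne0$. By Remarks 2.1 and 3.8, the number of nodes is
$$15+4\cdot14+11\cdot24+18+5\cdot4+3\cdot3+61+34=477.\qquad∎$$

For comparison, $\mathcal N_4(100)$ has 1691 nodes [5].

The multiplicities can also be expressed as message lengths. In a *$(k_1,\dots,k_r,n)$ code*, the $i$th message has $k_i$ symbols and every edge carries $n$ symbols.

**Corollary 4.8.** *There is one simple network with the following property. For each $m\ge2$ there are positive integers $k_1,\dots,k_r,n$ such that a $(k_1,\dots,k_r,n)$ solution over $\mathcal A$ exists if and only if $|\mathcal A|\ge m$.*

*Proof.* Start with the underlying graph of $\mathcal M_2(m)$. For each signal $s$, with nodes $u,v$, add a source that feeds a new message $p_s$ to $u$, and a receiver that reads only $v$ and demands $p_s$. Choose $n$ larger than all widths. Give each old message the width of its bundle as its length. Give $p_s$ length $n-c_s$, where $c_s$ is the width of $s$.

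A solution of $\mathcal M_2(m)$ yields a solution here by appending $p_s$ to $s$.

Conversely, take a solution here. We may assume that the sources and the nodes $v$ copy their inputs. The decoder of $p_s$ partitions $\mathcal A^n$ into $q^{n-c_s}$ classes, so some value of $p_s$ has a class of at most $q^{c_s}$ words. Fix every $p_s$ at such a value. Each signal $s$ now takes at most $q^{c_s}$ values, and relabeling them gives a solution of $\mathcal M_2(m)$. ∎

The multiplicities cannot all be equal.

**Proposition 4.9.** *For any fixed network, only finitely many $m$ admit a $k$ such that $(k,k)$ solutions exist exactly over the alphabets of size at least $m$.*

*Proof.* Let $S$ be the set of $k$ with a binary $(k,k)$ solution. It is closed under addition. If $k$ serves some $m\ge3$, then $k\notin S$, but $jk\in S$ whenever $2^j\ge m$. Hence $\gcd S$ divides $k$. Since $S$ contains all sufficiently large multiples of $\gcd S$, there are finitely many such $k$, and each serves only one $m$. ∎

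## 5 The networks $\mathcal M_3(m)$ and $\mathcal M_4(m)$

We now seek small simple networks of minimum alphabet size $m$, without requiring solvability over all larger alphabets. Consider the system of width 1, with no unknowns, whose conditions are
$$m=0,\qquad m/p\ne0\quad\text{for each prime }p\mid m. \tag{11}$$
An integer here stands for multiplication by that integer. The size of the network depends on how these integers are computed.

**Lemma 5.1.** *Let $b\ge2$. The integers in (11) can be computed from $b$ and digits in $\{0,\dots,b-1\}$ with a total of $O(\log m/\log b+\omega(m))$ digits, sums, and products.*

For $\mathcal M_3(m)$, take $b=1+\lceil\sqrt{\log m}\,\rceil$ and obtain $2,\dots,b$ by repeatedly adding 1. Apply Section 3 to the resulting system, and add a disjoint copy of $\mathcal M_0'$.

For $\mathcal M_4(m)$, take $r=\lceil\sqrt{\log m}\,\rceil$ and $b=2^r$. Use frame bundles $x,y,z,y_1,\dots,y_r$ with a block $B(r+2)$, and obtain $b$ and the digits from the next lemma. The rest of the construction is the same. Lemmas 3.2–3.6 still apply, since the signals in those parts do not depend on the new bundles.

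**Lemma 5.2.** *In this frame, $O(r)$ meets produce signals equivalent to $x-y$, $y-z$, and $x-2^ry$. After them, one further meet produces $x-ay$ for any given $0\le a<2^r$. All these meets satisfy the hypothesis of Lemma 3.3 for every $V$.*

### 5.1 Solvability and size of $\mathcal M_3(m)$ and $\mathcal M_4(m)$

**Theorem 5.3.** *For every $m\ge2$, the simple networks $\mathcal M_3(m)$ and $\mathcal M_4(m)$ have minimum alphabet size $m$ and satisfy the conclusions of Theorem 4.6. As $m\to\infty$, the first has $O(\log m/\log\log m)$ edges and the second has $O(\sqrt{\log m}+\omega(m))$ nodes.*

*Proof.* Conditions (11) say that $V$ has exponent exactly $m$. By the proof of Theorem 3.7, together with Lemmas 2.3 and 5.2, each network is solvable at $q$ exactly when some Abelian group of order $q$ has exponent $m$. This forces $m\mid q$, and $\mathbf Z_m$ works for $q=m$. The proof of Theorem 4.6 applies with $\mathcal M_0'$ in place of $\mathcal M_0(7,8)$.

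Each part of $\mathcal M_3(m)$ has a bounded number of edges, and there are $O(b+\log m/\log b+\omega(m))$ parts. Since $\omega(m)!\le m$, this is $O(\log m/\log\log m)$.

In $\mathcal M_4(m)$, the frame has $O(r)$ nodes, and every other part has a bounded number. Lemmas 5.1 and 5.2 give $O(r+\log m/r+\omega(m))$ nodes in total. ∎

### 5.2 Lower bounds on size

**Theorem 5.4.** *For all but $M^{1/2+o(1)}$ of the integers $2\le m\le M$, every network of minimum alphabet size $m$ has more than $\frac1{10}\log M/\log\log M$ edges, and every simple one has more than $\sqrt{\log M}$ nodes.*

*Proof.* A solvable network has only one minimum alphabet size, so it suffices to count networks.

Pad a simple network to $N$ nodes and number them in topological order. There are at most $2^{N^2/2}$ edge sets. Each node is a source or not, and has at most one demand. This gives at most $2^{N^2/2}(2N+2)^N$ networks, which is $M^{1/2+o(1)}$ for $N=\lfloor\sqrt{\log M}\rfloor$.

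Now take any solvable network with at most $E$ edges. Delete demands for messages generated at the demanding node, then messages that nobody demands, then isolated nodes. This preserves the set of solution alphabets, since an undemanded message can be fixed to a constant.

A node of in-degree $j$ can now demand at most $j$ messages. So there are at most $2E$ nodes, $E$ demands, and $E$ messages. Listing the edges, the demands, and the location of each message gives at most
$$(4E^2+1)^E(2E^2+1)^E(2E+1)^E=2^{(5+o(1))E\log E}$$
networks. For $E=\lfloor\frac1{10}\log M/\log\log M\rfloor$, this is $M^{1/2+o(1)}$. ∎

**Corollary 5.5.** *For $m$ in a set of density one, the least number of edges in a network of minimum alphabet size $m$ is $\Theta(\log m/\log\log m)$, and the least number of nodes in a simple such network is $\Theta(\sqrt{\log m})$. Both statements remain true if the network must have no vector linear solution over any finite module.*

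*Proof.* We have $\sum_{m\le M}\omega(m)\le M\sum_{p\le M}1/p=O(M\log\log M)$. Hence $\omega(m)\le\sqrt{\log m}$ on a set of density one. Apply Theorems 5.3 and 5.4. ∎

## 6 Open Questions

1. Does Corollary 4.8 hold for $(k,n)$ codes, in which all messages have the same length? Proposition 4.9 excludes only the case $k=n$.
2. Can solvability exactly for $|\mathcal A|\ge m$ be achieved with $O(\log m/\log\log m)$ edges? The networks of Section 5 match only the minimum alphabet size.
3. We did not optimize the number 477. How few nodes suffice in Theorem 4.1?

## Appendix: Proofs of Lemmas

### Proofs of Lemmas in Section 1

*Proof of Lemma 1.1.* Apply [5, Lemma 2.2] to the alphabet $\mathcal A^d$. ∎

*Proof of Lemma 1.2.* The matrices of a linear $(k,k)$ solution are endomorphisms of the Abelian group $W=\mathcal A^k$. Correct decoding says that certain sums of their products equal $0$ or $1$. Choose a prime $p$ dividing $|W|$. These endomorphisms act on the non-zero $\mathrm{GF}(p)$-vector space $W/pW$ and satisfy the same identities there. ∎

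### Proofs of Lemmas in Section 2

*Proof of Lemma 2.2.* (a) A solution would solve both $\mathcal N_1(2)$ and $\mathcal N_2(2,1)$ over $\mathcal A^d$, whose size would be both odd and even.

(b) Choose an odd $r\in\{Q,Q+1\}$ and a power $2^j$ with $Q\le2^j<2Q$. Embed the bundle values of the first component in $\mathbf Z_r$ and those of the second in $\mathrm{GF}(2^j)$. Use the solutions over these two alphabets. ∎

*Proof of Lemma 2.3.* Solvability follows from Lemma 2.2(b), since $q^8\ge2q^7$.

Take a linear $(k,n)$ solution of either network over a field. With the other bundles fixed, $x_0$ is recoverable from $e$, so $7k\le8n$. In a $(7k,8n)$ code for $\mathcal M_0(1,1)$, the sources and the nodes $v$ can therefore forward their entire inputs. The other nodes can then imitate the given code, which yields a linear $(7k,8n)$ solution. In every characteristic, one component forces $7k/(8n)\le6/7$. Thus $k/n\le48/49$. Lemma 1.2 gives the statement about modules. ∎

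### Proofs of Lemmas in Section 3

*Proof of Lemma 3.2.* Write $h=f(w,s)$, and suppose both receivers are satisfied. For fixed $w$ and fixed other frame bundles, the second receiver makes $h$ an injective function of the pivot. The pivot has $Q$ values, and $s$ and $h$ have at most $Q$. So $s$ is bijective in the pivot, and each $f(w,\cdot)$ is a bijection. By the first receiver, each $f(\cdot,s)$ is injective, and hence also a bijection.

Suppose two assignments to the frame bundles give the same $\tau$ but different values $s\ne s'$. Fix $w$, and choose $w'$ with $f(w',s')=f(w,s)$. Then $w'\ne w$, because $f(w,\cdot)$ is injective. The first receiver sees the same inputs in both cases, a contradiction. Thus $s$ is a function of $\tau$.

Conversely, take $h=w+s$ in any Abelian group structure on $\mathcal A^d$. The first receiver computes $s$ and then $w$. The second computes $s$ and then the pivot. ∎

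*Proof of Lemma 3.3.* If the receivers are satisfied, Lemma 3.2 shows that the meet is invariant under translation by $K$ and by $K'$. It is therefore a function of $\lambda$. Both take exactly $Q$ values, so they are equivalent. Conversely, $\lambda$ is a function of each list and is bijective in the pivot. ∎

*Proof of Lemma 3.4.* (a) Write the signal as $s(x,y)$. If the receivers are satisfied, Lemma 3.2 shows that the first meet has the form
$$F(x+z,y)=\Phi(s(x,y),z)$$
and is bijective in $x$. Set $z=0$. Since $F$ takes $Q$ values and $s$ takes at most $Q$, we get $F\sim s$ as functions on $V^2$. In particular, $s$ is bijective in $x$.

If $s(x,y)=s(x',y')$, then $F(x+z,y)=F(x'+z,y')$ for all $z$. Hence $s(x+z,y)=s(x'+z,y')$. The second meet gives the same conclusion for translations in $y$.

The partition of $V^2$ into fibres of $s$ is thus invariant under all translations. Its classes are the cosets of the class $K$ of $(0,0)$, which is a subgroup. For each $y$, the subgroup $K$ contains exactly one pair $(\varphi y,y)$. So $\varphi$ is an endomorphism, and $s\sim x-\varphi y$.

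Conversely, if $s\sim x-\varphi y$, take the two meets to be $x+z-\varphi y$ and $x-\varphi(y-z)$.

(b) Apply Lemma 3.3 to the meets in order. Their kernels are listed below, with $u$ and $v$ ranging over $V$. In each row, $K+K'$ is the kernel of the stated form.

| Meet | $K$ | $K'$ |
|---|---|---|
| (1) | $(0,u,0)$ | $(\psi v,v,v)$ |
| (2) | $(u,0,0)$ | $(\psi v,\psi v,v)$ |
| (3) | $(0,u,0)$ | $(\varphi\psi v,\psi v,v)$ |
| (4) | $(0,0,u)$ | $(\varphi\psi v,v,v)$ |
| (5) | $(\varphi u,u,0)$ | $(\psi v,0,v)$ |
| (6) | $(0,0,u)$ | $((\varphi+\psi)v,v,v)$ |

∎

*Proof of Lemma 3.5.* The form $x-\varphi y$ is a function of $x-\psi y$ exactly when it vanishes on all pairs $(\psi y,y)$, that is, when $\varphi=\psi$. Lemma 3.2 settles the first part.

In the second part, if $h(y)=h(y')$, then the pairs $(\varphi y,y)$ and $(\varphi y',y')$ give the receiver the same inputs. So the receiver is satisfied only if $\varphi y$ is a function of $h$, and this is also sufficient. Such an $h$ exists exactly when $|\varphi V|\le q^c$.

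In the third part, the inputs are equivalent to $(x,\varphi y,\psi y,h)$. They determine $y$ exactly when $h$ is injective on every coset of $\ker\varphi\cap\ker\psi$. Such an $h$ exists exactly when this subgroup has at most $q^c$ elements. ∎

*Proof of Lemma 3.6.* Suppose $\varphi=0$ and all receivers are satisfied. Fixing $x$ fixes $\langle\varphi\rangle$, so (7) gives $y=\Delta(s^+)$ for a map $\Delta$ between sets of size $Q$. This map is onto, and hence bijective. Thus every twin is a function of $y$ alone. Fixing $y$ makes all twins constant and leaves a solution of $\mathcal M_0(d,d)$. This contradicts Lemma 2.2(a).

Suppose $\varphi\ne0$, so that $2|\ker\varphi|\le Q$. Number the elements within each coset of $\ker\varphi$. Let $s^+$ encode the number of $y$ together with one bit, which may be any function of the bundles read by $s$. Receiver (7) learns the coset from $\varphi y$ and so recovers $y$. Each signal $s$, together with its bit, has $2Q$ available values. By Lemma 2.2(b), the remaining receivers can be satisfied. ∎

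### Proofs of Lemmas in Section 4

*Proof of Lemma 4.2.* Let $K=\ker Z$ and $K_i=X^iK$. Since $XZ=ZX$, every $K_i$ lies in $K$. The kernel of $X$ on $K_i$ therefore lies in $L$, and (9) gives $|K_{i+1}|\ge q^{-g}|K_i|$. Also $|K|=|V|/|ZV|\ge q^{g(t+1)}$. Hence
$$|K_i|\ge q^{g(t+1-i)}\qquad(0\le i\le t). \tag{12}$$

By induction $Z^iY^i=X^i$, because $ZX^iY=X^iZY=X^{i+1}$. Consequently
$$Z^iY^iK=K_i,\qquad Z^iY^jK=Z^{i-j}K_j=0\quad(j<i).$$
Put $F_i=K+YK+\dots+Y^iK$ and $F_{-1}=0$. Then $Z^i$ maps $F_i$ onto $K_i$ and annihilates $F_{i-1}$, so
$$|F_i|\ge|F_{i-1}|\,|K_i|\qquad(i\ge0). \tag{13}$$

From (12) and (13),
$$|F_t|\ge q^{g(1+2+\dots+(t+1))}=q^d .$$
So $F_t=F_{t+1}=V$, and (13) with $i=t+1$ gives $K_{t+1}=0$.

It follows that $K_t\subseteq L$. Since $|K_t|\ge q^g\ge|L|$, we obtain $L=X^tK$. Because $X$ commutes with $Y$, we also obtain
$$X^{t+1}V=\sum_{i=0}^tY^iK_{t+1}=0 .$$

Finally, $HX=XH+X$ gives $HX^i=X^iH+iX^i$ by induction. As $H=XD$,
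$$HX^t=X^{t+1}D+tX^t=tX^t .$$
Thus $H$ acts as multiplication by $t$ on $L=X^tK$. ∎

*Proof of Lemma 4.3.* Let $V$ be the free $\mathbf Z_{q^g}$-module on the monomials $\xi^a\eta^b$ with $a,b\ge0$ and $a+b\le t$. It has order $q^d$. Reading all other monomials as zero, define
$$Y\xi^a\eta^b=\xi^a\eta^{b+1},\qquad Z\xi^a\eta^b=\xi^{a+1}\eta^{b-1},\qquad D\xi^a\eta^b=a\,\xi^{a-1}\eta^b .$$
Then $X\xi^a\eta^b=\xi^{a+1}\eta^b$ and $H\xi^a\eta^b=a\,\xi^a\eta^b$.

Applied to $\xi^a\eta^b$, both sides of the three equations in (8) give, respectively,
$$\xi^{a+1}\eta^{b+1},\qquad \xi^{a+2}\eta^{b-1},\qquad (a+1)\,\xi^{a+1}\eta^b .$$
The image of $Z$ is spanned by the $t(t+1)/2$ basis monomials with $a\ge1$. The kernel of $Z$ is spanned by $1,\xi,\dots,\xi^t$, so $L$ is spanned by $\xi^t$. This proves (9) and the claim about $L$. ∎

### Proofs of Lemmas in Section 5

*Proof of Lemma 5.1.* Let $p_1,\dots,p_\omega$ be the primes dividing $m$, and let $f=m/(p_1\cdots p_\omega)$. The numbers $f,p_1,\dots,p_\omega$ have product $m$, so together they have at most $\log m/\log b+\omega+1$ digits in base $b$. Horner's rule computes them with at most two operations per digit.

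Next compute all prefixes $fp_1\cdots p_i$ and all suffixes $p_i\cdots p_\omega$. The last prefix is $m$, and each $m/p_i$ is a prefix times a possibly empty suffix. This takes $O(\omega)$ further products. ∎

*Proof of Lemma 5.2.* By Lemma 1.1, after negating the labels of $y$ and of each $y_i$,
$$e\sim x-y+z-\sum_iy_i .$$
For two frame bundles $u,v$, consider the meet $(u,v)\wedge(e,\text{ the other frame bundles})$. The sum of its two kernels is defined by setting to zero the two terms of $e$ that involve $u$ and $v$. This produces $x-y$, $y-z$, and every $x-y_i$.

Next, $r$ sums produce $x-2^iy$ for $1\le i\le r$. Then, with pivot $y_i$,
$$(y_i,y)\wedge(x-2^{i-1}y,\ x-y_i)\sim y_i-2^{i-1}y\qquad(1\le i\le r),$$
by the same kernel calculation as for (2). These steps use $O(r)$ meets.

Given $a=\sum_{i\in S}2^{i-1}$ with $S\subseteq\{1,\dots,r\}$, form the following meet with pivot $x$:
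$$(x,y)\wedge\big(e,\ \ y-z,\ \ (y_i-2^{i-1}y)_{i\in S},\ \ (y_i)_{i\notin S}\big).$$
In the kernel of the second list, $y$ is arbitrary and $x=\sum_iy_i=ay$. Adding the kernel of the first list frees every coordinate except $x$ and $y$. The sum is therefore the kernel of $x-ay$. ∎
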